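# Finite Products of Orthogonal Projections and of Linear Proximal Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine which bounded linear operators on a separable real or complex Hilbert space are finite products of orthogonal projections. Among the operators $T$ for which $I-T$ is not compact, we also determine the finite products of positive contractions, that is, of linear proximal mappings. The factorizations are exact, and all factors act on the given space. In infinite dimension, $e^{-\varepsilon}U$ is a product of positive contractions for every unitary $U$ and every $\varepsilon>0$. For $U\ne I$, the least number of factors is $\exp((\pi^2+o(1))/\varepsilon)$ as $\varepsilon\to0$. As an application, we give conditions under which a $W$-mapping generated by infinitely many positive contractions is a finite product.

## 1. Introduction

Let $H$ be a separable Hilbert space over $\mathbb R$ or $\mathbb C$. All operators below are bounded and linear. In the real case, "unitary" means orthogonal. A *projection* is the orthogonal projection $P_C$ onto a closed subspace $C$.

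A *positive contraction* is a self-adjoint operator $A$ with $0\le A\le I$. These operators are the linear proximal mappings. If $B\ge0$, examples are the resolvent $(I+rB)^{-1}$ of the equilibrium bifunction $\operatorname{Re}\langle Bx,y-x\rangle$ and the gradient step $I-\delta B$ with $0\le\delta\|B\|\le1$.

Many iterative methods are assembled from such pieces. In 2010, Chen and Zhang [1] considered a viscosity scheme whose main step composes an equilibrium resolvent, a forward step of vanishing size, a metric projection, and the mapping $W_n=W_{n,1}$ of Shimoji and Takahashi [2], given by

$$W_{n,n+1}=I,\qquad W_{n,k}=\lambda_kT_kW_{n,k+1}+(1-\lambda_k)I,\quad k=n,\dots,1. \tag{1.1}$$

For nonexpansive operators $T_k$ and $0<\lambda_k\le b<1$, the limit $W=\lim_nW_n$ exists in norm. One may ask what a finite sweep of projections or small gradient steps can produce, and whether the infinite construction (1.1) produces anything more. We study these questions for linear mappings.

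By a theorem of Crimmins (see [3]), $T$ is a product of two projections if and only if $T^2=TT^*T$. For an unrestricted number of factors, Kuo and Wu settled the matrix case in 1989.

**Theorem A** (see [4]). *A complex matrix $T\ne I$ is a finite product of projections if and only if it is unitarily equivalent to $I\oplus S$, where $S$ is singular, $\|S\|<1$, and the identity summand may be absent.*

In 1999, Oikhberg [5] characterized the products of projections of norm less than one on a separable space, and described the norm closure of the set of all products. This leaves the operators whose restriction to $\ker(I-T)^\perp$ has norm one, which are the ones responsible for slow convergence of cyclic projections. For positive factors of unrestricted norm, Wu proved the following.

**Theorem B** (see [6]). *An operator $T$ on a separable infinite-dimensional complex Hilbert space is a finite product of positive operators if and only if*

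$$\dim\ker T=\dim\ker T^*\quad\text{or}\quad\operatorname{ran}T\text{ is not closed}. \tag{1.2}$$

Seven positive factors suffice when $T$ is invertible [7], but they need not be nonexpansive.

For $\|T\|\le1$, put $d_T(x)=(\|x\|^2-\|Tx\|^2)^{1/2}$. Let $\kappa(T)$ be the least $K\ge0$ such that

$$|\langle x-Tx,y\rangle|\le K\,d_T(x)\,d_T(y),\quad\forall x,y\in H. \tag{1.3}$$

Set $\kappa(T)=\infty$ if there is no such $K$ or if $\|T\|>1$. Condition (1.3) combines two known properties of products of projections: Halperin's inequality [8], and the inclusion of the numerical range in a Stolz domain [9, 10].

In this paper, we prove the converse. Apart from the identity and the finite-rank perturbations of it described by Theorem A, the finite products of projections are exactly the operators with

$$\kappa(T)<\infty,\qquad\dim\ker T=\dim\ker T^*=\infty. \tag{1.4}$$

For these, the least number of factors is comparable to $\kappa(T)$. When $I-T$ is not compact, we show that $T$ is a finite product of positive contractions if and only if $\kappa(T)<\infty$ and (1.2) holds.

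The main difficulty is that an invertible operator leaves no unused directions in which to turn vectors. We show that the whole space can nevertheless be rotated with an arbitrarily small loss of norm, and we find the cost. Let $N(T)$ be the least number of positive contractions with product $T$. If $\dim H=\infty$, then

$$\lim_{\varepsilon\downarrow0}\varepsilon\log N(e^{-\varepsilon}U)=\pi^2\quad\text{for every unitary }U\ne I. \tag{1.5}$$

For example, $-0.99I$ on $\ell^2$ is a finite product of gradient steps for convex quadratic functions, but more than $10^{400}$ steps are needed. To our knowledge, the two characterizations and (1.5) are new. Recent density theorems for nonlinear nonexpansive networks [11, 12] address a different question, since they allow both approximation and additional coordinates.

Several of our tools are classical. Turning a subspace by many projections is used in [4, 5], and factoring plane rotations into positive matrices goes back to [13]. Triangular matrices and analytic functions describe Kaczmarz sweeps in [14]. The logarithmic growth of triangular truncation [15] was applied to relaxation methods in [16]. The coupling of blocks in Theorem 3.1(ii) is borrowed from the theory of characteristic functions [17].

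## 2. Preliminaries

We write $|T|=(T^*T)^{1/2}$. Constants implicit in $O(\cdot)$ are absolute; in particular, they do not depend on the dimension. A *symmetry* is a self-adjoint unitary operator.

**Lemma 2.1.** (i) *If $T$ is a product of $n$ positive contractions, then $\kappa(T)\le n$.*

(ii) *If $\kappa(T)\le K$ with $0<K<\infty$, then $\kappa(T^*)<\infty$ and*

$$\max\{\|x-Tx\|,\|x-T^*x\|\}\le\sqrt{2K}\,d_T(x),\quad\forall x\in H. \tag{2.1}$$

*Proof.* (i) Let $T=A_n\cdots A_1$, $a_j=I-A_j$, $x_j=A_j\cdots A_1x$, and $p_j(x)=\|a_j^{1/2}x_{j-1}\|$. Since $a_j^2\le a_j\le I-A_j^2$, we have $\|a_jx_{j-1}\|\le p_j(x)$ and $\sum_jp_j(x)^2\le d_T(x)^2$. Hence

$$|\langle x-Tx,y\rangle|=\Big|\sum_j\Big\langle a_jx_{j-1},\,y_{j-1}+\sum_{i<j}a_iy_{i-1}\Big\rangle\Big|\le\sum_{i\le j}p_j(x)p_i(y)\le n\,d_T(x)d_T(y).$$

(ii) The squares of both norms in (2.1) are at most $2\operatorname{Re}\langle x-Tx,x\rangle$, which proves (2.1). For $\mu=1+1/(2K)$, the identity

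$$\|x-\mu(x-Tx)\|^2=\|x\|^2-\mu\big[d_T(x)^2-(\mu-1)\|x-Tx\|^2\big]$$

shows that $I-\mu(I-T)$ is nonexpansive. So is its adjoint, and the same identity gives $\|x-T^*x\|\le\sqrt{2K}\,d_{T^*}(x)$. Also $d_T(T^*x)\le d_{T^*}(x)$, because $TT^*-(TT^*)^2\le I-TT^*$. Thus $d_T\le(1+\sqrt{2K})d_{T^*}$, and $\kappa(T^*)<\infty$. □

**Lemma 2.2** (see [18]). *Let $U$ be unitary and $\dim H=\infty$. Then $H$ is an orthogonal sum of infinitely many infinite-dimensional subspaces reducing $U$. Moreover, $U$ is a product of four symmetries whose $(-1)$-eigenspaces are infinite-dimensional.*

*Proof.* We recall the argument, which works over both fields. By the spectral theorem, a reducing subspace of dimension greater than two splits into two nonzero reducing subspaces. Repeated splitting and regrouping gives a decomposition $H=\bigoplus_{j\in\mathbb Z}H_j$ of the required kind. Choose a unitary $\Sigma$ with $\Sigma H_j=H_{j+1}$. Both $U\Sigma$ and $\Sigma^{-1}$ are bilateral shifts of infinite multiplicity. Such a shift is the product of the symmetries induced by $j\mapsto1-j$ and $j\mapsto-j$. □

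**Lemma 2.3** (von Neumann; see [19, Theorem 3.6]). *If the range $\mathcal R$ of an operator on a separable Hilbert space is not closed, then $\mathcal R\cap V\mathcal R=\{0\}$ for some unitary $V$.*

We use the following consequence. If $R\ge0$ is injective and has nonclosed range, there is an injective operator $R'$ with

$$\operatorname{ran}R'\cap\operatorname{ran}R=\{0\}. \tag{2.2}$$

Here is a direct verification over either field. Choose unit vectors $e_{ij}$, $i,j\ge1$, in spectral subspaces of $R$ belonging to pairwise disjoint sets $\Delta_{ij}\subset(0,2^{-j}]$. Let $R'$ send the $i$th vector of an orthonormal basis to $\sum_j2^{-j}e_{ij}$. Suppose that $R'x=Ry$ and that $x$ has a nonzero coordinate $x_i$. Then the spectral component of $y$ in each $\Delta_{ij}$ has norm at least $|x_i|$, which is impossible.

**Lemma 2.4.** *Let $M\perp M'$ be closed subspaces, let $V:M\to M'$ be unitary, and put $c_r=\cos^r(\pi/2r)$ for an integer $r\ge2$. The operator equal to $c_rV$ on $M$, to $0$ on $M'$, and to $I$ on $(M\oplus M')^\perp$ is a product of $r+1$ projections. Moreover, $c_r^2\ge1-\pi^2/(4r)$.*

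*Proof.* For $j=0,\dots,r$, project successively onto

$$(M\oplus M')^\perp\oplus\{\cos(j\pi/2r)x+\sin(j\pi/2r)Vx:x\in M\}.$$

The estimate follows from Bernoulli's inequality. □

**Lemma 2.5.** *For sufficiently small $\eta$, every real square matrix $G$ with $\|G-I\|\le\eta$ is a product of four positive matrices, each of norm at most $1+O(\sqrt\eta)$.*

*Proof.* Write $G=V|G|$. Then $V$ is an orthogonal sum of an identity and plane rotations $R_\theta$ with $0\le\theta=O(\eta)$. For $t=\sqrt{\tan\theta}$,

$$\begin{pmatrix}1&t\\t&1\end{pmatrix}\begin{pmatrix}1+t&0\\0&1-t\end{pmatrix}=\frac{R_\theta}{\cos\theta}+t\begin{pmatrix}1&1\\1&-1\end{pmatrix}=R_\theta Z,$$

where $Z$ is symmetric and $Z=I+O(t)$. Multiplying on the right by $Z^{-1}$ and taking direct sums gives three positive factors for $V$. The fourth factor is $|G|$. □

For a positive contraction $E$, let $\|X\|_E$ be the least $c$ such that $|\langle Xx,y\rangle|\le c\|E^{1/2}x\|\|E^{1/2}y\|$ for all $x,y$. Thus $\|X\|_E\le c$ exactly when $X=E^{1/2}BE^{1/2}$ with $\|B\|\le c$. For $X\ge0$, this means $X\le cE$. It follows that

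$$\|X^*\|_E=\|X\|_E,\qquad\|Xx\|\le\|X\|_E\|E^{1/2}x\|,\qquad\|XZY\|_E\le\|X\|_E\|Z\|\|Y\|_E. \tag{2.3}$$

Call a unitary $S$ *$c$-local* if $S=I$ on $M^\perp$ for some infinite-dimensional closed subspace $M$ with $P_M\le cE$. In that case $\|S-I\|_E\le2c$. By (2.3), a product of $O(1)$ operators $V$ with $\|V-I\|_E=O(1)$ has the same property. Conjugation by such a unitary preserves an estimate $0\le X\le O(1)E$.

**Lemma 2.6.** *Suppose that $\ker(I-E)$ is infinite-dimensional. Every unitary $U$ with $\|U-I\|_E\le10$ is a product of $O(1)$ unitaries that are $O(1)$-local.*

*Proof.* Choose inductively an orthonormal sequence $e_1,f_1,e_2,f_2,\dots$ in $\ker(I-E)$ with $\langle Ue_i,f_j\rangle=0$ for all $i,j$. Each choice is subject to finitely many linear conditions. Let $M$ be the closed span of the $e_i$.

Let $S'$ exchange $Ue_i$ with $f_i$, and let $S''$ exchange $f_i$ with $e_i$, each acting as the identity on the orthogonal complement of the exchanged vectors. Both are $O(1)$-local, since $UP_MU^*\le O(1)E$. The unitary $U_1=S''S'U$ fixes $M$ pointwise, and $\|U_1-I\|_E=O(1)$.

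Let $M'$ be the spectral subspace of $|I-U_1|$ for $[1/2,2]$. It reduces $U_1$, is orthogonal to $M$, and satisfies $P_{M'}\le4|I-U_1|^2\le O(1)E$. After removing an $O(1)$-local factor acting on $M\oplus M'$, we are left with a unitary $I+X$ such that

$$X|_M=0,\qquad\|X\|\le\tfrac12,\qquad\|X\|_E=O(1).$$

The binomial series defines a unitary $u=(I+X)^{1/m}$ which fixes $M$. Its nonconstant coefficients have modulus at most $1/m$, and $\|X^j\|_E\le2^{2-j}\|X\|_E^2$ for $j\ge2$. Hence $\|u-I\|_E\le1$ for some $m=O(1)$. It remains to factor $u$.

The infinite-dimensional space $H_0=M^\perp$ reduces both $E$ and $u$. With $G=E|_{H_0}$, write $u|_{H_0}=I+G^{1/2}BG^{1/2}$, where $\|B\|\le1$. Identify $M$ with $H_0^3$ and define an isometry $J:H_0^2\to H_0\oplus M$ by

$$J(p,q)=\big(G^{1/2}p;\ (I-G)^{1/2}p,\ q,\ 0\big).$$

Since $E=I$ on $M$, we have $JJ^*\le2E$. For a nonexpansive operator $Z$ on $H_0$, put

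$$V_Z=\begin{pmatrix}Z&(I-ZZ^*)^{1/2}\\(I-Z^*Z)^{1/2}&-Z^*\end{pmatrix},\qquad S_Z=I+J(V_Z-I)J^*.$$

Here $V_Z$ is Halmos's unitary dilation of $Z$, so $S_Z$ is a $2$-local unitary. Take $Z=B(I-G)$. For $x\in H_0$,

$$P_{H_0}S_Zx=(I-G+G^{1/2}ZG^{1/2})x=u(I-G)x=P_{H_0}uS_0x. \tag{2.4}$$

Consequently $P_MS_Zx$ and $P_MuS_0x$ have equal norms. Both lie in the first two summands of $M$. The isometry sending the first to the second therefore extends to a unitary $w$ of $M$, which we extend by the identity on $H_0$.

Now $w'=(wS_Z)^{-1}uS_0$ fixes $H_0$ pointwise. Thus $u=wS_Zw'S_0^{-1}$ is a product of four $2$-local unitaries. □

**Lemma 2.7.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\dim\ker T=\dim\ker T^*$, that $\max\{1,\kappa(T)\}\le K<\infty$, and that the spectral subspace of $I-T^*T$ for $[1/K,1]$ is infinite-dimensional. Let $0<\varepsilon\le c_0/K$. Then $T$ is a product of $O(1)$ operators, each of which is a positive contraction or has the form*

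$$e^{-\varepsilon}V\oplus I\ \text{ on }M\oplus M^\perp,\qquad\dim M=\infty,\quad V\text{ unitary}. \tag{2.5}$$

*Proof.* Put $D=I-T^*T$ and $E=\min\{KD,I\}$, defined by functional calculus. Decompose $x=x'+x''$ according to the spectral subspaces of $D$ for $[1/K,1]$ and $[0,1/K)$. Then

$$\|E^{1/2}x\|^2=\|x'\|^2+Kd_T(x'')^2.$$

Decompose $y$ likewise. Estimating the four terms of $\langle(I-T)x,y\rangle$ by $\|I-T\|\le2$, (2.1), and (1.3), we get $\|I-T\|_E\le4$. Also

$$\frac{E}{2K}\le I-|T|\le E. \tag{2.6}$$

The kernel assumption gives $T=U|T|$ with $U$ unitary. We have

$$\|(U-I)^*y\|=\|(U-I)y\|\le\|(T-I)y\|+\|(I-|T|)y\|\le5\|E^{1/2}y\|.$$

Hence the identity $U-I=(T-I)+(I-|T|)+(U-I)(I-|T|)$ yields $\|U-I\|_E\le10$.

Write $U=S_m\cdots S_1$ by Lemma 2.6, with associated subspaces $M_j$. Put $U_0=I$, $U_j=S_j\cdots S_1$, and $Q_j=U_{j-1}|T|^{1/m}U_{j-1}^*$. Then

$$T=(S_mQ_m)\cdots(S_1Q_1).$$

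By (2.6) and the inequality $1-t\le m(1-t^{1/m})$,

$$U_{j-1}^*P_{M_j}U_{j-1}\le O(1)E\le O(K)(I-|T|^{1/m}).$$

So $Q_j\le I-2\varepsilon P_{M_j}$ if $c_0$ is small enough. The positive contraction $R_j=I-(1-e^{-\varepsilon})P_{M_j}$ then satisfies $Q_j\le R_j^2$. In the factorization

$$S_jQ_j=(S_jR_j)\,(R_j^{-1}Q_jR_j^{-1})\,R_j, \tag{2.7}$$

the first factor has the form (2.5), and the other two are positive contractions. □

## 3. Factorization Theorems

**Theorem 3.1.** (i) *There are absolute constants $c,\varepsilon_0>0$ such that every unitary $U$ on a separable infinite-dimensional Hilbert space satisfies*

$$N(e^{-\varepsilon}U)\le c\,\varepsilon^{-96}e^{\pi^2/\varepsilon},\quad0<\varepsilon\le\varepsilon_0. \tag{3.1}$$

(ii) *In any dimension, let $T\ne I$ be an invertible product of $n$ positive contractions with $\|T^{-1}\|\le e^\varepsilon$, where $0<\varepsilon\le1$. Then*

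$$\log(2n+1)\ge\frac{\pi^2}{\varepsilon}-\frac{41}{\|I-T\|}. \tag{3.2}$$

*In particular, (1.5) holds.*

*Proof.* (i) We first construct a finite-dimensional product that almost preserves all norms and almost reverses one vector. Let $\varepsilon$ be small, and put

$$q=\varepsilon^8,\qquad s=q^6,\qquad n=\lceil2s^{-2}e^{\pi^2/\varepsilon}\rceil.$$

On the unit disc, consider

$$g(z)=\exp\Big(-\frac\varepsilon2-\frac{\mathrm i\varepsilon}\pi\log\frac{1+z}{1-z}\Big). \tag{3.3}$$

Then $e^{-\varepsilon}<|g|<1$ and $g(0)=e^{-\varepsilon/2}$. Let $g_n$ be the compression of multiplication by $g$ on the Hardy space to the polynomials of degree less than $n$. This is a lower triangular matrix whose inverse is the corresponding compression for $1/g$. Hence $\|g_n\|\le1$ and $\|g_n^{-1}\|\le e^\varepsilon$.

Define $w$ by

$$\frac{1+w}{1-w}=\zeta=\exp\Big(\frac{\pi^2}\varepsilon+\mathrm i\Big(\frac\pi2-\frac{\pi s}\varepsilon\Big)\Big).$$

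Then $g(w)=-e^{-s}$ and $1-|w|^2=4\operatorname{Re}\zeta/|1+\zeta|^2\ge se^{-\pi^2/\varepsilon}$. The normalized reproducing kernel $k_w=(1-|w|^2)^{1/2}\sum_j\bar w^jz^j$ satisfies $\langle gk_w,k_w\rangle=g(w)$. Its terms of degree at least $n$ have total norm $|w|^n\le e^{-1/s}\le s$.

The normalized truncation $v\in\mathbb C^n$ of $k_w$ therefore satisfies $\langle g_nv,v\rangle=-1+O(s)$. Since $\|g_n\|\le1$,

$$g_nv=-v+O(q^3),\qquad g_n^*v=-v+O(q^3). \tag{3.4}$$

Put $h=(1-q)g_n$ and $F=2(I+h)^{-1}-I$. The matrix $F$ is lower triangular with constant diagonal $f\in(0,1)$, and

$$F+F^*=2(I+h)^{-1}(I-hh^*)(I+h^*)^{-1}\ge0. \tag{3.5}$$

Let $y_1,\dots,y_n$ be the columns of $Y=(F+F^*)^{1/2}$. Since $\|y_j\|^2=2f$, each $A_j=I-(1+f)^{-1}y_jy_j^*$ is a positive contraction. Set $T_0=A_n\cdots A_1$.

Write $A_j\cdots A_1x=x-\sum_{i\le j}\gamma_iy_i$. The coefficients satisfy $(1+f)\gamma_j=y_j^*x-\sum_{i<j}F_{ji}\gamma_i$, that is, $(I+F)\gamma=Yx$. Consequently

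$$T_0=I-\tfrac12Y(I+h)Y,\qquad\|x\|^2-\|T_0x\|^2=2\|\gamma\|^2=\tfrac12\|(I+h)Yx\|^2. \tag{3.6}$$

By (3.5), $\frac12\|(I+h)Y\|^2=\|I-hh^*\|$. Thus all singular values of $T_0$ lie in $[(1-q)e^{-\varepsilon},1]$.

From (3.4) and $\|(I+h)^{-1}\|\le1/q$, both $(I+h)^{-1}v$ and $(I+h^*)^{-1}v$ equal $v/q+O(q)$. Hence

$$Y^2v=(4/q-2)v+O(q),\qquad\tfrac12(I+h)Y^2v=2v+O(q).$$

Since $\|Y\|^2\le4/q$ and $\|Yv\|^2\ge1/q$, the unit vector $x_0=Yv/\|Yv\|$ satisfies

$$T_0x_0=-x_0+O(\varepsilon^8),\qquad T_0^*x_0=-x_0+O(\varepsilon^4). \tag{3.7}$$

The second estimate follows from the first because $\|T_0\|\le1$.

Next, we make the reversal exact. Regard $\mathbb C^n$ as $\mathbb R^{2n}=\mathbb Rx_0\oplus x_0^\perp$, and let $T'$ be the compression of $T_0$ to $x_0^\perp$. By (3.7),

$$(-1)\oplus T'=GT_0,\qquad G=I+O(\varepsilon^4).$$

Write $T'=\Gamma|T'|$, where $\Gamma$ is orthogonal and $|T'|\ge(e^{-\varepsilon}-O(\varepsilon^4))I$. Then

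$$(-1)\oplus e^{-\varepsilon}\Gamma=G\,T_0\,\big(1\oplus e^{-\varepsilon}|T'|^{-1}\big).$$

The last factor is positive, of norm at most $1+O(\varepsilon^4)$. Apply Lemma 2.5 to $G$ and rescale the five additional factors. For $a=c_1\varepsilon^2$, with $c_1$ an absolute constant, we obtain

$$N\big(e^{-a}\big[(-1)\oplus e^{-\varepsilon}\Gamma\big]\big)\le n+5. \tag{3.8}$$

If $H$ is complex, we complexify this factorization.

Now let $U$ be given. By Lemma 2.2, $U=U'\oplus U''$ on a sum $H'\oplus H''$ of two infinite-dimensional subspaces. Split $H''$ into four infinite-dimensional subspaces, and fix on the $i$th one a copy $\Gamma_i$ of $\Gamma\oplus\Gamma\oplus\cdots$.

Let $S$ be a symmetry of $H'$ with infinite-dimensional $(-1)$-eigenspace. Then $e^{-a}S\oplus e^{-a-\varepsilon}\Gamma_i$ is a direct sum of copies of the operator in (3.8) and of $e^{-a}I$. So it is a product of $n+5$ positive contractions, which we extend by the identity to the other three subspaces. Using a different $i$ for each symmetry in Lemma 2.2, we get

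$$N\big(e^{-4a}V'\oplus e^{-a-\varepsilon}\Gamma''\big)\le4(n+5)$$

for every unitary $V'$ on $H'$, where $\Gamma''=\bigoplus_i\Gamma_i$ does not depend on $V'$.

Exchanging $H'$ and $H''$ gives the same bound for $e^{-a-\varepsilon}\Gamma'\oplus e^{-4a}V''$, with $\Gamma'$ fixed and $V''$ an arbitrary unitary. Choose $V'=U'(\Gamma')^{-1}$ and $V''=(\Gamma'')^{-1}U''$, and multiply. This yields

$$N(e^{-\varepsilon-5a}U)\le8(n+5).$$

Every small $\varepsilon'>0$ has the form $\varepsilon+5c_1\varepsilon^2$ with $\varepsilon\ge\varepsilon'/2$ and $1/\varepsilon\le1/\varepsilon'+5c_1$. This proves (3.1).

(ii) We may complexify $H$. Let $T=A_n\cdots A_1$. The operator $A_1$ is self-adjoint and bounded below, hence invertible. By induction, every $A_j$ is invertible.

On $H\oplus H^n$, let $\Omega_j$ act on coordinates $0$ and $j$ by the unitary matrix

$$\begin{pmatrix}A_j&(I-A_j^2)^{1/2}\\-(I-A_j^2)^{1/2}&A_j\end{pmatrix},$$

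and by the identity on the other coordinates. Write

$$\Omega=\Omega_n\cdots\Omega_1=\begin{pmatrix}T&B\\B'&h\end{pmatrix}.$$

The block matrix $h$ is lower triangular with diagonal $A_1,\dots,A_n$. Hence $h$ and $I+h$ are invertible. Unitarity gives $BB^*=I-TT^*$, $B'^*B'=I-T^*T$, and $hh^*=I-B'B'^*$. Therefore

$$\|B\|^2,\ \|B'\|^2\le1-e^{-2\varepsilon}\le2\varepsilon,\qquad\|h\|\le1,\qquad\|h^{-1}\|\le e^\varepsilon.$$

Looking at the diagonal of $h^{-1}$, we also get $A_j\ge e^{-\varepsilon}I$.

Define $\Phi x=\big((I-A_j)^{1/2}(I+A_j)^{-1/2}x\big)_{j=1}^n$. Each $\Omega_j$ preserves the zeroth coordinate of $(x,\Phi x)$ and reverses its $j$th coordinate. So $\Omega(x,\Phi x)=(x,-\Phi x)$, and eliminating $\Phi$ gives

$$I-T=-B(I+h)^{-1}B'. \tag{3.9}$$

Put $\delta=\|I-T\|\in(0,2]$. By (3.9), there is a unit vector $\xi\in H^n$ with

$$\|\xi+h\xi\|\le3\varepsilon/\delta. \tag{3.10}$$

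We now use triangularity to construct a short curve whose endpoints are close to $\xi$ and $h\xi$. Let

$$k=e^{\varepsilon/2}h,\qquad u=\tfrac12\big(k+(k^*)^{-1}\big),\qquad v=\tfrac12\big(k-(k^*)^{-1}\big).$$

The polar decomposition of $k$ gives $\|v\|\le\sinh(\varepsilon/2)$. For a block matrix $X$ and $0\le r\le1$, write $X(r)=(r^{|i-j|}X_{ij})$. This operation commutes with adjoints and is multiplicative on lower triangular matrices. Thus

$$\|u(r)\xi\|^2-\|v(r)\xi\|^2=\operatorname{Re}\langle k(r)\xi,(k(r)^*)^{-1}\xi\rangle=1. \tag{3.11}$$

Since $k$ is lower triangular and $(k^*)^{-1}$ is upper triangular, $u_{ij}=\operatorname{sgn}(i-j)v_{ij}$ for $i\ne j$. Let $\Lambda=\operatorname{diag}(j-(n+1)/2)_{j=1}^n$, let $v^\theta=e^{\mathrm i\theta\Lambda}ve^{-\mathrm i\theta\Lambda}$, and let $p_r(\theta)=\sum_{m\in\mathbb Z}r^{|m|}e^{\mathrm im\theta}$ be the Poisson kernel. Comparing entries, we find

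$$v(r)=\frac1{2\pi}\int_{-\pi}^{\pi}p_r(\theta)v^\theta\,d\theta,\qquad ru'(r)=\Lambda v(r)-v(r)\Lambda=\frac{\mathrm i}{2\pi}\int_{-\pi}^{\pi}p_r'(\theta)v^\theta\,d\theta.$$

We have $\frac1{2\pi}\int|p_r'|=(p_r(0)-p_r(\pi))/\pi=4r/(\pi(1-r^2))$. Hence

$$\|u'(r)\|\le\|v\|\min\Big\{\frac4{\pi(1-r^2)},\frac nr\Big\}.$$

Splitting the integral at $r=n/(n+1)$ shows that the curve $r\mapsto u(r)\xi$ has length

$$\ell\le\sinh(\varepsilon/2)\Big(\frac2\pi\log(2n+1)+1\Big). \tag{3.12}$$

On the other hand, $\|u(0)-I\|\le\cosh(\varepsilon/2)-1$ and $\|u(1)-h\|\le e^{\varepsilon/2}-1+\sinh(\varepsilon/2)$. The sum of these bounds is at most $2\varepsilon$. By (3.10),

$$\|u(0)\xi+u(1)\xi\|\le7\varepsilon/\delta.$$

By (3.11), the metric projection onto the unit ball sends our curve into the unit sphere. This projection is odd and nonexpansive. The resulting curve has length at most $\ell$, and it ends within spherical distance $(\pi/2)(7\varepsilon/\delta)\le11\varepsilon/\delta$ of the antipode of its initial point. So $\ell\ge\pi-11\varepsilon/\delta$.

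Using (3.12) and $1/t-t/6\le1/\sinh t\le1/t$, we obtain

$$\frac2\pi\log(2n+1)\ge\frac{2\pi}\varepsilon-2-\frac{22}\delta\ge\frac{2\pi}\varepsilon-\frac{26}\delta.$$

Since $13\pi<41$, this proves (3.2). Finally, $\|I-e^{-\varepsilon}U\|\to\|I-U\|>0$ for $U\ne I$, so (3.1) and (3.2) give (1.5). □

Theorem 3.1 supplies the factors (2.5), and this leads to the first characterization.

**Theorem 3.2.** *Let $T$ be an operator on a separable Hilbert space, and suppose that $I-T$ is not compact. Then $T$ is a finite product of positive contractions if and only if $\kappa(T)<\infty$ and (1.2) holds.*

*Proof.* Let $T=A_n\cdots A_1$. Lemma 2.1 gives $\kappa(T)<\infty$. Moreover, $T$ is the limit, as $t\downarrow0$, of the invertible operators $(A_n+tI)\cdots(A_1+tI)$. If (1.2) failed, $T$ would be semi-Fredholm with nonzero index. This would contradict the stability of the index.

Conversely, suppose that $\kappa(T)\le K<\infty$ and that (1.2) holds. By (2.1), $D=I-T^*T$ is not compact. After increasing $K$, its spectral subspace for $[1/K,1]$ is infinite-dimensional. If the two kernels have equal dimension, Lemma 2.7 and Theorem 3.1(i) finish the proof.

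Otherwise, $\operatorname{ran}T$ is not closed. By Lemma 2.1(ii), we may pass to the adjoint and assume that $\dim\ker T<\dim\ker T^*$. Choose a closed subspace $L\subset\ker T^*$ with $\dim(\ker T^*\ominus L)=\dim\ker T$.

Let $M$ be the spectral subspace of $|T|$ for $(0,1/2]$. The restriction of $|T|$ to $M$ is injective, and its range $M\cap\operatorname{ran}T^*$ is not closed. By (2.2), there is an operator $Z=P_LZP_M$ with $\|Z\|\le1/2$ such that $Z^*$ is injective on $L$ and $\operatorname{ran}Z^*\cap\operatorname{ran}T^*=\{0\}$. For $Y=T+Z$, it follows that

$$\ker Y=\ker T,\qquad\ker Y^*=\ker T^*\ominus L,\qquad T=(I-P_L)Y. \tag{3.13}$$

Since $D\ge\frac34P_M$ and $T^*Z=0$, we have $I-Y^*Y=D-Z^*Z\ge\frac23D$. Since $P_Ly=P_L(y-Ty)$, inequality (2.1) gives

$$|\langle Zx,y\rangle|\le\sqrt{2K}\,d_T(x)d_T(y).$$

Thus $\kappa(Y)<\infty$, and $I-Y^*Y$ is not compact. The case already proved applies to $Y$, and (3.13) factors $T$. □

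*Remark 3.3.* The noncompactness assumption cannot be omitted. If $P$ is a projection of rank one, then $T=I-\frac32P$ is invertible and $\kappa(T)<\infty$. Positive contractions with product $T$ would all fix $\ker P$, and would therefore act on $\operatorname{ran}P$ as nonnegative scalars. This is impossible. We do not characterize the products of positive contractions for which $I-T$ is compact. For projections, no such restriction is needed.

**Theorem 3.4.** *An operator $T$ on a separable Hilbert space is a finite product of projections if and only if $\kappa(T)<\infty$ and one of the following holds:*

(a) *$T=I$;*

(b) *$I-T$ has finite rank and $\ker T\ne\{0\}$;*

(c) *$\dim\ker T=\dim\ker T^*=\infty$.*

*In case (c), the least number of factors lies between $\kappa(T)$ and $c\,\kappa(T)$, where $c$ is an absolute constant.*

*Proof.* Let $T=P_n\cdots P_1\ne I$, with identity factors deleted. Then $\kappa(T)\le n$ and $\ker T\supset\ker P_1\ne\{0\}$. If every $\ker P_j$ is finite-dimensional, (b) holds. Otherwise, take the first $j$ for which it is infinite-dimensional. Then $\ker T$ contains the infinite-dimensional space $\ker P_j\cap\bigcap_{i<j}\operatorname{ran}P_i$. The same argument for $T^*$ gives (c).

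Conversely, assume (c), and put $K=\kappa(T)$. Testing (1.3) on $\ker T$ shows that $K\ge1$. Choosing orthonormal vectors alternately in the two kernels, we obtain orthogonal infinite-dimensional closed subspaces $L\subset\ker T$ and $L'\subset\ker T^*$. By (2.1),

$$\|P_Lx\|\le d_T(x),\qquad\|P_LTx\|\le3\sqrt K\,d_T(x),\qquad\|P_{L'}x\|\le\sqrt{2K}\,d_T(x). \tag{3.14}$$

Take a unitary $V:L'\to L$ and an integer $r=O(K)$ with $c_r^{-2}-1\le1/(18K)$. Let $Z$ be the corresponding product of $r+1$ projections in Lemma 2.4, and put

$$T'=(I-P_L)T+c_r^{-1}V^*P_LT.$$

Then $T=ZT'$ and $L\subset\ker T'\cap\ker T'^*$. It follows from (3.14) that

$$d_{T'}(x)^2=d_T(x)^2-(c_r^{-2}-1)\|P_LTx\|^2\ge\tfrac12d_T(x)^2,$$

$$|\langle(T-T')x,y\rangle|\le\|P_LTx\|\big(\|P_Ly\|+c_r^{-1}\|P_{L'}y\|\big)\le O(K)\,d_T(x)d_T(y).$$

Hence $\kappa(T')=O(K)$.

Choose a closed subspace $H_2\subset L$ of infinite dimension and infinite codimension in $L$, and put $H_1=H_2^\perp$. Then $T'=T_1\oplus0$, and both kernels of $T_1$ are infinite-dimensional. Since $I-T_1^*T_1=I$ on $\ker T_1$, Lemma 2.7 applies to $T_1$. We may take $e^{-\varepsilon}=c_m^2$ for some integer $m=O(K)$.

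It suffices to write $X\oplus0$ as a product of $O(K)$ projections for each of the $O(1)$ resulting factors $X$. If $X$ is a positive contraction, identify $H_2$ with $H_1$. Then $X\oplus0=P_{H_1}QP_{H_1}$ for the projection

$$Q=\begin{pmatrix}X&(X-X^2)^{1/2}\\(X-X^2)^{1/2}&I-X\end{pmatrix}.$$

If $X$ has the form (2.5), choose a unitary $V_1:M\to H_2$. Apply Lemma 2.4 first to $V_1$ and then to $VV_1^*:H_2\to M$, where $V$ is the unitary in (2.5). The product of these $2m+2$ projections is $X\oplus0$. This settles (c).

Finally, assume (b). This case is Theorem A, and we include an argument valid over both fields. The space $\ker(I-T)$ reduces $T$. By (2.1), $T$ has norm less than one on its finite-dimensional complement. So we may assume that $\dim H<\infty$ and $\|T\|<1$. Let $L$ be a hyperplane containing $\operatorname{ran}|T|$.

Every positive contraction of a hyperplane, extended by zero, is a product of projections. Indeed, to multiply one eigenvector by $\cos^2t$, tilt it through the angle $t$ towards the normal, project onto the tilted hyperplane, and project back.

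Call an isometry $V:L\to H$ *attainable* if $\rho VP_L$ is a product of projections for all $0<\rho<1$. The inclusion is attainable. Let $V$ be attainable, and let $R$ rotate a unit vector $e\in VL$ through an angle $t$ towards a unit normal of $VL$. Then $RV$ is attainable. To see this, perform the rotation by $r$ equally spaced projections. This shortens $e$ by the factor $\cos^r(t/r)$, which tends to one, and the other directions can then be shortened equally.

Two such rotations send the image of a given unit vector of $L$ to any prescribed unit vector $f$. The first makes $f$ normal to the hyperplane, and the second turns that image into $f$. Repeating this inside $f^\perp$ shows that every isometry is attainable. Write $T=V|T|$ with $V:L\to H$ isometric. For $\|T\|<\rho<1$, both factors of $T=(\rho VP_L)(\rho^{-1}|T|)$ are products of projections. □

We finish by applying both characterizations to (1.1). The operator $WP_C$ in part (i) is the limit of the blocks $W_nP_C$ in the scheme of [1], for linear data.

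**Theorem 3.5.** *Let $C$ be a closed subspace of a separable Hilbert space $H$. Let $W$ be the $W$-mapping generated by positive contractions $T_1,T_2,\dots$ of $C$ and weights $0<\lambda_k\le b<1$.*

(i) *If $\dim C^\perp=\infty$, then $WP_C$ is a product of $O(1/(1-b))$ projections of $H$.*

(ii) *If $\lambda_1\le1/2$ and some $I-T_k$ is not compact, then $W$ is a finite product of positive contractions of $C$.*

*Proof.* Put $V_k=\lim_nW_{n,k}$, $a_k=I-T_k$, $\rho_0=1$, $\rho_k=\lambda_1\cdots\lambda_k$, and $p_k(x)=\|a_k^{1/2}V_{k+1}x\|$. By (1.1) and convexity of the squared norm,

$$I-V_k=\lambda_k(I-V_{k+1}+a_kV_{k+1}),\qquad d_{V_k}(x)^2\ge\lambda_k\big(d_{V_{k+1}}(x)^2+p_k(x)^2\big).$$

Iterating, we obtain

$$I-V_{k+1}=\rho_k^{-1}\sum_{j>k}\rho_ja_jV_{j+1}\quad(k\ge0),\qquad\sum_{k\ge1}\rho_kp_k(x)^2\le d_W(x)^2. \tag{3.15}$$

Expand $x-Wx$ by (3.15), and in its $k$th term write $y=V_{k+1}y+(I-V_{k+1})y$. Since $\rho_j\le b^{(j-k)/2}\sqrt{\rho_j\rho_k}$ for $j\ge k$,

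$$|\langle x-Wx,y\rangle|\le\sum_{k\le j}\rho_jp_k(x)p_j(y)\le\frac{d_W(x)d_W(y)}{1-\sqrt b}.$$

Thus both $\kappa(W)$ and $\kappa(W\oplus0)$ are at most $2/(1-b)$. Since $WP_C=W\oplus0$, part (i) follows from Theorem 3.4(c).

For (ii), (3.15) gives

$$\|a_kx\|\le\rho_k^{-1}\sum_{j\ge k}\rho_jp_j(x)\le\rho_k^{-1}\Big(\sum_{j\ge k}\rho_j\Big)^{1/2}d_W(x).$$

If $I-W$ were compact, then $I-W^*W$, and hence every $a_k$, would be compact. So $I-W$ is not compact. Since $\lambda_1\le1/2$, the operator $W+tI$ is invertible for every $t>0$. Stability of the index gives (1.2), and Theorem 3.2 applies. □
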